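# How Much Competition Is Optimal? Sharp Laws for Networks with Misbehaving Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ballotta, Como, Shamma, and Schenato proposed to protect average consensus from misbehaving agents with the Friedkin-Johnsen dynamics. They gave conditions under which the optimal competition $\lambda^*$ lies strictly between full collaboration and full competition. We replace this qualitative statement with sharp quantitative laws.

Consider $N$ agents, $M$ of which misbehave, on a connected and possibly directed network with comparable centralities and link weights bounded below. For every well-conditioned covariance of the observations, the optimal error per agent is $O((M/N)^{1/3})$. For doubly stochastic weights we prove
$$M^{-4/5}N^{-6/5}\lesssim\lambda^*\lesssim (M/N)^{1/3}.$$
The lower bound holds for uncorrelated observations, and for correlated ones when $N\gtrsim M^4$. All three orders are attained on 3-regular graphs. We also show that the error can have several local minima, and that both conditions of the original theorem need an amendment.

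## I. Introduction

One bad apple spoils the barrel, and averaging networks take the proverb literally. If one sensor or robot keeps broadcasting a fixed value, the consensus protocol drives every other agent to that value, however large the network is. An agent can defend itself by holding on to its own measurement, but then it learns less from its honest neighbors. A designer needs to know how strongly the agents should hold on, and how much they gain by doing so.

### A. Related Literature

The classical defense discards extreme messages, and its guarantees require a sufficiently $r$-robust graph [1]. Alternatives include total-variation regularization [2] and the nonlinear averaging rules of [3]. The latter tolerate finitely many stubborn agents on bounded-degree graphs of moderate growth.

The closest work is by Ballotta, Como, Shamma, and Schenato [4], [5]. They introduced the model studied here, in which the regular agents run the Friedkin-Johnsen (FJ) dynamics [6] with a competition parameter $\lambda\in[0,1]$. Their main result [5, Theorem 1] states that the optimal parameter lies in $(0,1)$ in two cases: the observations are uncorrelated, or the weights are symmetric and a trace inequality holds. The proof examines the slope of the error at the two endpoints, so it bounds neither the optimal parameter nor the gain. Correlated observations with nonsymmetric weights are treated only numerically.

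Later work lets the competition vanish over time [7], combines it with trust information [8], and computes the influence of an attacker on stars and complete graphs [9]. In settings without adversaries, [10] optimizes FJ susceptibilities for the bias of the population average, and [11] studies the scaling of a graph-Laplacian regularization parameter. To our knowledge, the orders of the optimal competition and of the optimal error in the model of [5] have not been determined before.

### B. Novel Contribution

Our first result bounds the optimal error by a cube root of the fraction of misbehaving agents, with no symmetry of the weights and no sparsity of the covariance. For a fixed number of misbehaving agents, partial competition then beats both extremes by a factor of order at least $N^{1/3}$.

Our second result replaces the interval $(0,1)$ with a polynomial window, for all doubly stochastic weights. These are the weights for which the nominal protocol computes the average.

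Our third result shows that none of the exponents in these bounds can be improved.

Some ingredients are known:

- The random-walk description of stubborn agents is standard [12].
- Lemma 1(a) is a resolvent form of the square-root bound on the number of returns of a random walk; see [13], and [14] for Eulerian digraphs.
- Lemma 1(b) is akin to the PageRank perturbation bound of [15].
- Inequalities (A.2) express the firm nonexpansiveness of resolvents [16].

We prove the versions that we need.

### C. Organization of the Article

Section II recalls the model. Section III states the bounds on the error and on the optimal competition. Section IV presents the networks that attain them. Section V compares the results with [5], and Section VI lists open problems. Complete proofs are in the Appendix.

## II. Setup and Problem Formulation

We use the model of [5]. The agents are split into a regular set $\mathcal R=\{1,\dots,R\}$ and a misbehaving set $\mathcal M$ of size $M$, with $R\ge3$, $M\ge1$, and $N=R+M$. Agent $i$ has an observation $\theta_i$ and a state $x_i$. The regular agents want to compute $\bar\theta=\frac1R\sum_{i\in\mathcal R}\theta_i$.

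**Assumption 1 (Nominal weights).** The matrix $W^o\in\mathbb R^{N\times N}$ is row stochastic and irreducible, with zero diagonal.

The weights enter our bounds through two numbers.

- The *imbalance* is $\beta=\max_i\pi_i$, where $\pi^\top W^o=\pi^\top$ and $\min_i\pi_i=1$.
- The *link strength* $w\in(0,1]$ is the largest number such that the pairs $\{i,j\}$ with $\max\{W^o_{ij},W^o_{ji}\}\ge w$ form a connected graph on all agents. We call these pairs *heavy links*.

Doubly stochastic weights have $\beta=1$. Uniform weights on an undirected graph of maximum degree $\Delta$ have $\beta\le\Delta$ and $w\ge1/\Delta$.

### A. Misbehaving Agents

Agent $m\in\mathcal M$ broadcasts $x_m(k)=\theta_m+v_m+n_m(k)$, where $v$ is a bias and $n(k)$ is a noise.

**Assumption 2 (Statistics).** The vectors $\theta,v,n(0),n(1),\dots$ have zero mean and are mutually uncorrelated. The covariances of $\theta$, $v$, and $n(k)$ are $\Sigma\succ0$, $V\succeq0$, and $Q\succeq0$.

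A common rescaling of the three covariances does not change the optimal competition. We therefore normalize the smallest eigenvalue of $\Sigma$ to one and denote the largest by $\kappa$. The *intensity* of the misbehavior is
$$d=\kappa+\max_mV_{mm}+\max_mQ_{mm}.$$
Only diagonal entries appear, so the misbehaving agents may be perfectly coordinated. The blocks $\Sigma_{11},\Sigma_{12},\Sigma_{22}$ refer to the partition $(\mathcal R,\mathcal M)$.

### B. Performance Metric

The consensus error is
$$e=\lim_{k\to\infty}\mathbb E\sum_{i\in\mathcal R}\big(x_i(k)-\bar\theta\big)^2 .$$

## III. Resilient Average Consensus

### A. The Friedkin-Johnsen Dynamics

Each regular agent starts from $x_i(0)=\theta_i$ and applies
$$x_i(k+1)=\lambda\theta_i+(1-\lambda)\sum_jW^o_{ij}x_j(k).\tag{FJ}$$
The values $\lambda=0$ and $\lambda=1$ are *full collaboration* and *full competition*. Throughout, $\lambda^*$ is an arbitrary global minimizer of $e(\lambda)$ on $[0,1]$.

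### B. Computation of the Consensus Error

Let $[A\;\,B]$ be the rows of $W^o$ indexed by $\mathcal R$, with $A\in\mathbb R^{R\times R}$. By irreducibility, $A$ is Schur stable. Set
$$s=1-\lambda,\qquad t=\lambda/s,\qquad K=I-A,\qquad b=B\mathbf 1=K\mathbf 1,$$
$$L=t(tI+K)^{-1},\qquad H=K^{-1}B,\qquad F=(tI+K)^{-1}B=(I-L)H.$$
The matrices $H$ and $[L\;\,F]$ are row stochastic. With $y=\theta_{\mathcal M}+v$, the noise-free steady state of (FJ) is $L\theta_{\mathcal R}+Fy$.

Define $X=\theta_{\mathcal R}-\bar\theta\mathbf 1$, $\eta=y-\bar\theta\mathbf 1$, and $Y=H\eta$. Then
$$e=\mathbb E\|LX+(I-L)Y\|^2+e_n,\qquad e_n=\sum_{k\ge1}s^{2k}\,\mathrm{Tr}\big(A^{k-1}BQB^\top (A^\top)^{k-1}\big).\tag{1}$$
This is a smooth function of $\lambda\in[0,1]$. We write $e[t]$ for the same error as a function of $t\in[0,\infty]$.

The vectors $u=L\mathbf 1$ and $g=F\mathbf 1=\mathbf 1-u$ collect the total weight that each agent gives to regular and to misbehaving sources. We set $U=\mathbf 1^\top u\le R$. If $T$ is the hitting time of $\mathcal M$ for the Markov chain $W^o$, then
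$$g=\sum_{k\ge1}s^kA^{k-1}b,\qquad g_i=\mathbb E_i\big[s^T\big].\tag{2}$$
Hence $g_i\le s$, and $u_i$ is increasing and concave in $t$ and vanishes at $t=0$.

**Lemma 1 (Influence vs. competition).** *For every $t\in(0,\infty)$:*

*(a) Every entry of $L$ is at most $\alpha(t)=4\beta\sqrt{t/w}$. Hence $\|L\|_F^2\le\alpha(t)U$.*

*(b) $\mathbf 1^\top g\le\beta M/t$.*

*(c) Both $e_n$ and $-t\,\mathrm de_n/\mathrm dt$ lie in $[0,\;d\,\mathbf 1^\top g]$.*

*Proof.* See Appendix B. ∎

Weak competition thus forces each agent to average over many regular sources. At the same time, any positive competition caps the total influence of the misbehaving agents, independently of $R$.

### C. The Competition-Collaboration Trade-off

Balancing these two effects gives a bound for every network and every covariance.

**Theorem 1 (Gain from competition).** *Let $\hat t=\big(\sqrt w\,dM/(\kappa R)\big)^{2/3}$. Then*
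$$e(\lambda^*)\le e[\hat t\,]\le13\,\beta R\left(\frac{\kappa^2dM}{wR}\right)^{1/3}\tag{3}$$
*and*
$$\frac{e(\lambda^*)}{\min\{e(0),e(1)\}}\le26\,\beta\left(\frac{\kappa^2dM^4}{wR}\right)^{1/3}.\tag{4}$$
*In particular, $\lambda^*\in(0,1)$ whenever $R>(26\beta)^3\kappa^2dM^4/w$.*

*Proof.* See Appendix C. ∎

For bounded $\beta,\kappa,d$, and $1/w$, the error per agent vanishes as soon as $M/N\to0$. No robustness or expansion of the graph is needed, and $\hat t$ does not depend on where the misbehaving agents are.

*Remark 1 (Role of the imbalance).* Some dependence on $\beta$ is necessary. On a star with a misbehaving center, with $\Sigma=I$ and $V=Q=0$, we have $w=1$ and $e=\lambda^2(R-1)+s^2(R+1)\ge(R-1)/2$.

We next locate the optimal parameter.

**Theorem 2 (Range of the optimal competition).** *Let $W^o$ be doubly stochastic.*

*(a) For all $\Sigma$, $V$, and $Q$,*
$$\lambda^*\le4\left(\frac{dM}{R-2}\right)^{1/3}.\tag{5}$$

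*(b) Suppose that one of the following conditions holds:*

- *D1. $\Sigma_{12}=0$ and $\Sigma_{11}\mathbf 1\ge0$ entrywise;*
- *D2. $R\ge2^{25}\kappa^2dM^4/w$.*

*Then there is $c>0$, depending only on $\kappa$ and $w$, such that*
$$\lambda^*\ge c\,M^{-4/5}N^{-6/5}.\tag{6}$$

*Sketch of proof.* For (a), the slope of the error has a positive part of order at least $R\lambda$ and a negative part of order at most $dM/\lambda^2$.

For (b), consider $Z=\sum_iu_i(1-u_i)$, which counts the agents that are torn between regular and misbehaving sources. Connectivity forces $Z$ to be large at a reference value $\tau$ of order $1/(MN)$. If a minimizer lies below $\tau$, its global optimality transfers this lower bound from $\tau$ to the minimizer. Stationarity bounds $Z$ from above at the same point, and comparing the two bounds gives (6). The full proof is in Appendix D. ∎

Condition D1 holds for every diagonal $\Sigma$ and puts no restriction on $M$, $V$, or $Q$. Condition D2 allows arbitrary correlations. Thus, for fixed $M,\kappa,d,w$ and large $N$, every optimal parameter lies between the orders $N^{-6/5}$ and $N^{-1/3}$.

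*Remark 2 (Small optimal competition).* The experiments in [5] found that $\lambda^*$ is usually small. Bound (5) proves that $\lambda^*\to0$ as $dM/R\to0$, uniformly over all doubly stochastic weights.

## IV. The Role of the Communication Network

The width of this range reflects real differences between networks, even in the simplest setting.

**Theorem 3 (Sharpness).** *There are absolute constants $c,C>0$ with the following property. Let $M\in\{1,2,4,\dots\}$, $d\ge1$, and $P\ge Cd$. Let $\Sigma=I$, $V=(d-1)I$, and $Q=0$. For each statement below, there is a connected 3-regular graph with uniform weights, $M$ misbehaving agents, and $MP\le R\le N\le CMP$ on which it holds.*

*(a) $e(\lambda^*)\ge cR\,(dM/R)^{1/3}$.*

*(b) Every minimizer satisfies $\lambda^*\ge c\,(dM/R)^{1/3}$.*

*(c) For $d=1$, every minimizer satisfies $\lambda^*\le CM^{-4/5}N^{-6/5}$.*

*Sketch of proof.* A small, well-connected cluster next to a misbehaving agent is easily deceived, so it calls for strong competition. A long chain averages slowly, so it calls for weak competition.

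Network (a) contains both. Network (b) replaces the chain with a large cluster. In network (c), the misbehaving agents reach a large cluster only through a corridor of length about $\sqrt{MN}$, and a long chain hangs behind that cluster. See Appendix E. ∎

The tests in [5] always produced quasi-convex error curves, and strictly convex ones for diagonal $\Sigma$. Neither property holds in general.

**Proposition 1 (Several local minima).** *There are 3-regular graphs with uniform weights, $M=1$, $\Sigma=I$, and $V=Q=0$, for which $e$ is not quasi-convex and has at least two local minimizers in $(0,1)$.*

*Proof.* See Appendix F. ∎

## V. Comparison with Existing Literature

Theorem 1 of [5] asserts that $\lambda^*\in(0,1)$ under either of two conditions:

- C1. $\Sigma$ is diagonal.
- C2. $W^o$ is symmetric and a trace inequality holds. For $M=1$ and $Q=0$, this inequality requires $V\,\mathbf 1^\top K^{-1}\mathbf 1$ to exceed a number that does not depend on $V$.

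Our results for general covariances require the network to be large, whereas C1 and C2 do not. Some additional hypothesis is in fact unavoidable.

**Proposition 2 (Extreme strategies can be optimal).** *There is an instance satisfying C1 whose only minimizer is $\lambda^*=0$. There is an instance satisfying C2 whose only minimizer is $\lambda^*=1$.*

*Proof.* See Appendix G. ∎

The proof in [5] uses two facts that fail in these instances. It takes $H=\mathbf 1\mathbf 1^\top/M$, which need not hold for $M>1$. It also uses $\Sigma_{ii}>\Sigma_{ij}$, which does not follow from $\Sigma\succ0$.

*Remark 3 (Amending C1).* The endpoint argument of [5] is valid for every $W^o$ if $\Sigma$ is diagonal and $V$ is entrywise nonnegative. With $\Pi=I-\mathbf 1\mathbf 1^\top/R$, differentiating (1) gives
$$e'(0)\le-2\,\mathrm{Tr}\big(H^\top K^{-1}H(\Sigma_{22}+V)\big)-\tfrac2R\mathbf 1^\top K^{-1}\Sigma_{11}\mathbf 1<0,\qquad e'(1)=2\,\mathrm{Tr}(\Pi K\Sigma_{11})>0.$$
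The signs follow from $H\ge0$, $K^{-1}\ge I$ entrywise, and $(\Pi K)_{jj}\ge1-1/R$. For doubly stochastic weights, Theorem 2(b) removes the sign condition on $V$.

## VI. Conclusion and Future Work

We have determined the worst-case order of the optimal consensus error under the FJ dynamics. For doubly stochastic weights, we have also determined the extreme orders of the optimal competition.

Three questions remain. First, we do not claim that the numerical constants or the size requirement $R\gtrsim M^4$ are optimal. Second, the exact range of $\lambda^*$ is open for weights that are only row stochastic. Third, network (a) of Theorem 3 forces one parameter on two very different regions, so agent-dependent parameters might beat the cube-root law.

## Appendix

### A. Useful Lemmas

Extend $f\in\mathbb R^R$ by zero on $\mathcal M$. Stationarity of $\pi$ gives
$$\mathcal E(f):=\sum_{i\in\mathcal R}\pi_if_i(Kf)_i=\frac12\sum_{i,j}\pi_iW^o_{ij}(f_i-f_j)^2.$$
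If $f$ drops by $\Delta$ along a simple path of $k$ heavy links, the Cauchy-Schwarz inequality yields
$$\mathcal E(f)\ge w\Delta^2/(2k).\tag{A.1}$$
From now on, $p=LX$ and $r=(I-L)Y=F\eta$.

**Lemma A.1.**

*(a) $\mathrm{Cov}(X)\succeq\Pi$, $\;\mathbb E\|p\|^2\le\kappa\|L\|_F^2$, and $\mathbb E\|r\|^2\le2d\|g\|^2$.*

*(b) $\mathrm{Cov}(Y)\succeq\mathbf 1\mathbf 1^\top/M$ and $\mathrm{Cov}(Hy)\succeq\mathbf 1\mathbf 1^\top/M$.*

*(c) There is a random vector $\hat X$ with $\mathbb E\|\hat X\|^2\le\kappa M$ such that $\mathbb E\langle X,DY\rangle=\mathbb E\langle\hat X,DY\rangle$ for every deterministic matrix $D$.*

*Proof.* (a) The matrix $\mathrm{Cov}(X)=\Pi\Sigma_{11}\Pi$ lies between $\Pi$ and $\kappa I$. Also, $\mathbb E\eta_m^2\le\kappa(1+1/R)+V_{mm}\le2d$. Row $i$ of $F$ is nonnegative with sum $g_i$, so $\mathbb Er_i^2\le2dg_i^2$.

(b) Since $\Sigma\succeq I$, both $\mathrm{Cov}(\eta)$ and $\mathrm{Cov}(y)$ dominate $I_M\succeq\mathbf 1\mathbf 1^\top/M$. Now use $H\mathbf 1=\mathbf 1$.

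(c) Take an orthonormal basis $\omega_1,\dots,\omega_M$ of the span of $\eta_1,\dots,\eta_M$ among square-integrable random variables. Set $\hat X=\sum_k\mathbb E[X\omega_k]\,\omega_k$. Then $X-\hat X$ is uncorrelated with $Y$. For every unit vector $z$ we have $\mathbb E[\langle z,X\rangle\omega_k]\le\sqrt\kappa$, so $\|\mathbb E[X\omega_k]\|^2\le\kappa$. ∎

**Lemma A.2.** *Let $W^o$ be doubly stochastic and $t\in(0,\infty)$. The column sums of $L$ are at most one and are nondecreasing in $t$. For every $x$,*
$$\|Lx\|^2\le\langle x,Lx\rangle,\qquad\|L^\top x\|^2\le\langle x,Lx\rangle,\qquad\|Lx\|^2+\|(I-L)x\|^2\le\|x\|^2.\tag{A.2}$$
*Moreover,*
$$\|L^{-1}\|\le\frac{t+2}t,\qquad\|I-L\|\le\frac2{t+2},\qquad\mathrm{Tr}(I-L)\ge\frac R{t+2}.\tag{A.3}$$

*Proof.* The first claim follows from $\mathbf 1-L^\top\mathbf 1=\sum_{k\ge1}s^k(A^\top)^{k-1}K^\top\mathbf 1$ and $K^\top\mathbf 1\ge0$.

Since $\|A\|\le1$, we have $\|K\|\le2$ and $\|Kz\|^2\le2\langle z,Kz\rangle$ for all $z$. Hence $\langle Lx,(I-L)x\rangle=\langle Lx,KLx\rangle/t\ge0$. This gives the first and third inequalities in (A.2). The same argument for $A^\top$ gives the second.

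The first bound in (A.3) follows from $L^{-1}=I+K/t$. The second follows from $I-L=K(tI+K)^{-1}$ and
$$\|(tI+K)z\|^2\ge(t^2/4+t+1)\|Kz\|^2.$$
Each eigenvalue $\mu$ of $K$ has real part $a\in[0,2]$, and
$$\mathrm{Re}\,\frac\mu{t+\mu}\ge1-\frac t{|t+\mu|}\ge\frac a{t+a}\ge\frac a{t+2}.$$
Summing over the eigenvalues and using $\mathrm{Tr}\,K=R$ gives the third bound. ∎

### B. Proof of Lemma 1

Stationarity gives $\pi_{\mathcal R}^\top K\ge0$ entrywise and $\pi_{\mathcal R}^\top b\le\sum_{m\in\mathcal M}\pi_m\le\beta M$.

(a) Let $f\ge0$ be column $j$ of $L$, and let $a=\max_if_i$. Then $(tI+K)f$ is $t$ times the $j$th unit vector. Multiplying by $\pi_{\mathcal R}^\top$ gives $\sum_if_i\le\beta$. Multiplying by the vector $(\pi_if_i)_i$ gives $\mathcal E(f)\le t\beta a$.

Follow a simple heavy path from a maximizer of $f$ to $\mathcal M$, and stop at the first vertex where $f\le a/2$. If this takes $k$ links, then $ka/2\le\beta$. By (A.1),
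$$t\beta a\ge\frac{wa^2}{8k}\ge\frac{wa^3}{16\beta},$$
so $a\le\alpha(t)$.

(b) Multiply $(tI+K)g=b$ by $\pi_{\mathcal R}^\top$.

(c) The entries of $A^{k-1}b$ are probabilities, and the entries of $Q$ have modulus at most $d$. The $k$th trace in (1) is therefore at most $d\|A^{k-1}b\|^2\le d\,\mathbf 1^\top A^{k-1}b$. Both claims follow from (2), because $s^{2k}\le s^k$ and
$$0\le-t\,\frac{\mathrm d s^{2k}}{\mathrm dt}=2k\lambda s^{2k}\le2k\lambda\exp(-k\lambda)\,s^k\le s^k.\qquad∎$$

### C. Proof of Theorem 1

By (1), Lemma A.1(a), Lemma 1, and $\|g\|^2\le\mathbf 1^\top g$,
$$e[t]\le2\,\mathbb E\|p\|^2+2\,\mathbb E\|r\|^2+e_n\le\beta\left(8\kappa R\sqrt{t/w}+5dM/t\right).$$
At $t=\hat t$, both $\kappa R\sqrt{t/w}$ and $dM/t$ equal $R(\kappa^2dM/(wR))^{1/3}$. This proves (3).

By Lemma A.1, $e(0)\ge\mathbb E\|Y\|^2\ge R/M$ and $e(1)=\mathbb E\|X\|^2\ge R-1$. Both are at least $R/(2M)$, which proves (4). ∎

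### D. Proof of Theorem 2

Here $\beta=1$. Since $t\,\mathrm dL/\mathrm dt=L(I-L)$, equation (1) and Lemma A.1(c) give
$$\frac t2\frac{\mathrm de}{\mathrm dt}=\mathbb E\langle p,(I-L)p\rangle-\mathbb E\langle r,Lr\rangle+\chi+\frac t2\frac{\mathrm de_n}{\mathrm dt},\tag{D.1}$$
where
$$\chi=\mathbb E\langle L^\top r,(I-L)\hat X\rangle-\mathbb E\langle Lr,L\hat X\rangle.$$

#### Part one: the upper bound

Let $S\succeq0$ be the symmetric part of $I-L$. By (A.3), $L\Pi L^\top\succeq\big(\frac t{t+2}\big)^2\Pi'$, where $\Pi'$ is the orthogonal projection onto the $(R-1)$-dimensional range of $L\Pi$. Therefore
$$\mathbb E\langle p,(I-L)p\rangle\ge\mathrm{Tr}(SL\Pi L^\top)\ge\frac{t^2(\mathrm{Tr}\,S-\|S\|)}{(t+2)^2}\ge\frac{(R-2)t^2}{(t+2)^3}\ge\frac{(R-2)\lambda^2s}8 .$$

Next, $\|g\|^2\le s\,\mathbf 1^\top g\le Ms^2/\lambda$, so $\mathbb E\|r\|^2\le2dMs^2/\lambda$. The other three terms of (D.1) thus satisfy
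$$\mathbb E\langle r,Lr\rangle\le\frac{2dMs}\lambda,\qquad|\chi|\le2\sqrt{\kappa M\,\mathbb E\|r\|^2}\le\frac{3dMs}\lambda,\qquad\left|\frac t2\frac{\mathrm de_n}{\mathrm dt}\right|\le\frac{dMs}{2\lambda}.$$
Hence $e'(\lambda)>0$ for all $\lambda\in(0,1)$ with $\lambda^3>44\,dM/(R-2)$. This proves (5).

#### Part two: the lower bound

In this part, $c$ denotes positive constants that depend only on $\kappa$ and $w$. Let $t_*\in[0,\infty]$ correspond to $\lambda^*$. Since $\lambda^*\ge\min\{t_*,1\}/2$, it suffices to prove (6) for $t_*$. Set
$$\tau=\frac{2^{-14}w}{\kappa^2MN},\qquad\delta=\frac{t_*}\tau,\qquad Z=\langle u,g\rangle.$$
Because $\tau\ge cM^{-4/5}N^{-6/5}$, we may assume $\delta\le1/2$. Subscripts $*$ and $\tau$ denote evaluation at $t_*$ and $\tau$. We will use the resolvent identity
$$L_\tau-L_*=(1-\delta)L_\tau(I-L_*).\tag{D.2}$$

**Step 1: consequences of optimality.** Let $\xi=0$ if D1 holds, and $\xi=8M$ otherwise. We claim that $t_*>0$ and
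$$\langle g_*,L_*g_*\rangle\le2\kappa M\big(\|L_*\|_F^2+\xi\big),\tag{D.3}$$
$$\|g_*\|^2-\|g_\tau\|^2\le2\kappa M\big(\|L_\tau\|_F^2+\xi\big).\tag{D.4}$$

*Condition D1.* Since $\theta_{\mathcal R}$ and $y$ are uncorrelated,
$$e=\mathrm{Tr}(L\Sigma_{11}L^\top)+\|g\|^2/M+\psi,$$
where
$$\psi=R\,\mathbb E\bar\theta^2-\tfrac2R\langle L^\top\mathbf 1,\Sigma_{11}\mathbf 1\rangle+\mathrm{Tr}\Big((I-L)\big(\mathrm{Cov}(Hy)-\tfrac1M\mathbf 1\mathbf 1^\top\big)(I-L)^\top\Big)+e_n.$$
The function $\psi$ is nonincreasing in $t$. For the second term this follows from Lemma A.2, and for the last from Lemma 1(c). For the third it follows from Lemma A.1(b) and
$$t\,\frac{\mathrm d}{\mathrm dt}\|(I-L)x\|^2=-2\langle(I-L)x,L(I-L)x\rangle\le0.$$

Near $t=0$, we have $\mathrm{Tr}(L\Sigma_{11}L^\top)=O(t^2)$ and $\|g\|^2=R-2t\,\mathbf 1^\top K^{-1}\mathbf 1+O(t^2)$. So $t_*>0$. Stationarity at $t_*$ gives
$$\langle g_*,L_*g_*\rangle/M\le\mathrm{Tr}\big((I-L_*)L_*\Sigma_{11}L_*^\top\big)\le\kappa\|L_*\|_F^2,$$
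which implies (D.3). The inequality $e[\tau]\ge e[t_*]$ implies (D.4).

*Condition D2.* Theorem 1 gives $t_*>0$. By the inequality $|\langle x,z\rangle|\le\|x\|^2/4+\|z\|^2$ and (A.2),
$$\chi\le\tfrac12\mathbb E\langle r,Lr\rangle+\kappa M.$$
Since (D.1) vanishes at $t_*$, we obtain $\frac12\mathbb E\langle r_*,L_*r_*\rangle\le\mathbb E\|p_*\|^2+\kappa M$. Lemma A.1(b) gives $\mathbb E\langle r_*,L_*r_*\rangle\ge\langle g_*,L_*g_*\rangle/M$, and (D.3) follows.

For any vector $x$, put $x_*=(I-L_*)x$ and $x_\tau=(I-L_\tau)x$. By (D.2), $x_\tau=x_*-(1-\delta)L_\tau x_*$. Expanding the square and using (A.2),
$$\|x_*\|^2-\|x_\tau\|^2\ge(1-\delta)^2\langle x_*,L_\tau x_*\rangle\ge(1-\delta)^2\max\big\{\|L_\tau x_*\|^2,\|L_\tau^\top x_*\|^2\big\}.\tag{D.5}$$
In particular, the left side is a positive semidefinite form in $x$. Lemma A.1(b) then gives
$$G:=\mathbb E\big(\|r_*\|^2-\|r_\tau\|^2\big)\ge\big(\|g_*\|^2-\|g_\tau\|^2\big)/M.$$
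By Lemma A.1(c), (D.2), and (D.5),
$$\mathbb E\langle p_\tau,r_\tau\rangle-\mathbb E\langle p_*,r_*\rangle=(1-\delta)\,\mathbb E\Big[\langle(I-L_*)\hat X,L_\tau^\top r_*\rangle-\langle L_\tau\hat X,L_\tau r_*\rangle\Big]\le2\sqrt{\kappa MG}.$$
Since $e_n$ is nonincreasing,
$$0\le e[\tau]-e[t_*]\le\kappa\|L_\tau\|_F^2-G+4\sqrt{\kappa MG}\le\kappa\|L_\tau\|_F^2-G/2+8\kappa M.$$
This proves (D.4).

**Step 2: connectivity makes $Z_\tau$ large.** Let $\Lambda=\min\{U_\tau,\sqrt{MN}\}$. We claim that
$$Z_\tau\ge\Lambda/2.\tag{D.6}$$
If every entry of $u_\tau$ is at most $1/2$, then $Z_\tau\ge U_\tau/2$ and we are done.

Otherwise, take a simple heavy path from an agent with $u_\tau>1/2$ to $\mathcal M$. Consider its last vertex with $u_\tau>1/2$ and the first later vertex with $u_\tau<1/4$. Each vertex strictly between them contributes at least $3/16$ to $Z_\tau$, so there are at most $6Z_\tau$ such vertices. Since $Ku_\tau=\tau g_\tau$, inequality (A.1) gives
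$$\tau Z_\tau=\mathcal E(u_\tau)\ge\frac w{32(6Z_\tau+1)}.$$
As $\tau\le w/256$, this forces $Z_\tau>1$. Then $7Z_\tau^2\ge w/(32\tau)$, so $Z_\tau\ge\frac1{16}\sqrt{w/\tau}=8\kappa\sqrt{MN}$. This proves (D.6).

**Step 3: transfer from $\tau$ to $t_*$.** We claim that
$$Z_\tau\le2\big(\|g_*\|^2-\|g_\tau\|^2\big)+4\delta Z_*.\tag{D.7}$$
Let $h=L_\tau u_*$. Applying (D.2) to $\mathbf 1$ gives $g_*-g_\tau=(1-\delta)(u_\tau-h)$. Hence, entrywise,
$$u_\tau-h\le2(g_*-g_\tau),\qquad0\le u_*-h=\frac\delta{1-\delta}(g_*-g_\tau)\le2\delta g_*.$$
By Cauchy-Schwarz, $h_i^2\le u_{\tau,i}\sum_j(L_\tau)_{ij}u_{*,j}^2$. The column sums of $L_\tau$ are at most one, so $\sum_ih_i^2/u_{\tau,i}\le\|u_*\|^2$. Subtracting $\|h\|^2$ gives
$$\sum_ig_{\tau,i}\frac{h_i^2}{u_{\tau,i}}\le\|u_*\|^2-\|h\|^2\le2\langle u_*,u_*-h\rangle\le4\delta Z_*.$$
On the other hand, $h_i^2/u_{\tau,i}\ge u_{\tau,i}-2(u_{\tau,i}-h_i)$. The left side is therefore at least
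$$Z_\tau-4\langle g_\tau,g_*-g_\tau\rangle\ge Z_\tau-2\big(\|g_*\|^2-\|g_\tau\|^2\big).$$
This proves (D.7).

**Step 4: conclusion.** By Lemma 1(a),
$$4\kappa M\|L_\tau\|_F^2\le\tfrac18\sqrt{M/N}\,U_\tau\le\Lambda/8.$$

We also have $4\kappa M\xi\le\Lambda/8$. This is trivial under D1. Under D2, Lemma 1(b) gives $U\ge R/2$ at $t=2M/R\ge\tau$. Concavity of $U$ and $N\le2R$ then give
$$U_\tau\ge\frac{\tau R^2}{4M}\ge\frac{2^{-17}wR}{\kappa^2M^2}\ge256\,\kappa M^2.$$
Condition D2 also gives $\sqrt{MN}\ge256\,\kappa M^2$, so $\Lambda/8\ge32\kappa M^2=4\kappa M\xi$.

Combining these two estimates with (D.4), (D.6), and (D.7), we obtain
$$\delta Z_*\ge\Lambda/16.$$
If $\Lambda=U_\tau$, then $Z_*\le U_*\le U_\tau$ gives $t_*\ge\tau/16$, and (6) follows.

Suppose instead that $\Lambda=\sqrt{MN}$. By (A.2), (D.3), and Lemma 1(a),
$$Z_*^2=\langle\mathbf 1,L_*^\top g_*\rangle^2\le N\langle g_*,L_*g_*\rangle\le2\kappa MN\big(\alpha(t_*)N+\xi\big).$$
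Therefore
$$(MNt_*)^2\big(N\sqrt{t_*}+\xi\big)\ge c.$$
If $N\sqrt{t_*}\ge\xi$, then $t_*^{5/2}\ge cM^{-2}N^{-3}$, which is (6). Otherwise D2 holds and $t_*\ge cM^{-3/2}N^{-1}$. This also implies (6), because $N\ge M^{7/2}$. ∎

### E. Proof of Theorem 3

In this appendix and the next, $c$ and $C$ are absolute constants and $\bar t=\min\{t,1\}$. The matrix $K$ is symmetric, $\kappa=\beta=1$, and $w=1/3$. The error is $e=\|L-\mathbf 1\mathbf 1^\top/R\|_F^2+d\|F\|_F^2$, so
$$\big|\,e-\mathrm{Tr}\,L^2-d\|F\|_F^2\,\big|=|1-2U/R|\le1.\tag{E.1}$$
Both $\mathrm{Tr}\,L^2$ and $\|F\|_F^2$ are sums over the connected components of the regular agents. Each agent contributes at most $d$ to $\mathrm{Tr}\,L^2+d\|F\|_F^2$. For any symmetric $K'\succeq\mu I\succ0$, diagonalization gives
$$0\le\|x\|^2-\|K'(tI+K')^{-1}x\|^2\le\min\{1,2t/\mu\}\|x\|^2.\tag{E.2}$$

#### Building blocks

*Skeleton.* Take a complete binary tree whose $M$ leaves are the misbehaving agents. To reach degree three, the root needs one more edge and each leaf needs two. For $M=1$, the single vertex is both root and leaf.

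*Clusters.* There are connected 3-regular graphs of every large even order whose Laplacian spectral gap exceeds an absolute constant [17]. Subdivide one or two edges of such a graph, and use the new vertices as attachment points. This changes the Poincaré constant by a bounded factor. So for every $n\ge1$ there is a *cluster of size $n$*, with between $n$ and $Cn$ vertices, on which
$$\sum_i(f_i-\bar f)^2\le C\sum_{\text{edges }\{i,j\}}(f_i-f_j)^2,\tag{E.3}$$
where $\bar f$ is the mean of $f$. A *cap* is the complete graph on four vertices with one edge subdivided.

Suppose that a cluster of size $n$ is attached only by one edge to a misbehaving agent. Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of its block of $K$. Then
$$c/n\le\mu_1\le1/(3n),\qquad\mu_2\ge c.$$
The bound on $\mu_2$ follows from (E.3), and the upper bound on $\mu_1$ from the test vector $\mathbf 1$. For the lower bound, let $j$ be the attachment point. Then $\bar f^2\le2f_j^2+2(f_j-\bar f)^2\le C\langle f,Kf\rangle$, and hence $\|f\|^2\le Cn\langle f,Kf\rangle$.

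Let $m_k$ be the squared coefficients of $\mathbf 1$ in an orthonormal eigenbasis. On this component, $\sum_km_k\mu_k=1/3$ and $\|F\|_F^2=\sum_km_k\mu_k^2/(t+\mu_k)^2$. It follows that, on this component and for an absolute $c_0\in(0,1]$,
$$\mathrm{Tr}\,L^2\le1+Cnt^2,\qquad\|F\|_F^2\le C+\frac1{nt^2},\qquad\|F\|_F^2\ge\frac n4\ \text{ if }t\le\frac{c_0}n.\tag{E.4}$$

*Corridors and tails.* A *diamond* is the complete graph on four vertices minus one edge. A *corridor of length $\ell$* is a series of $\lceil\ell\rceil$ diamonds, joined by bridges at their vertices of degree two. A *tail* is a corridor closed by a cap.

Any component that contains a tail of length $\ell$ satisfies
$$\mathrm{Tr}\,L^2\ge\ell\sqrt{\bar t}/16-1.\tag{E.5}$$
To see this, let $t\le1$ and $k=\lceil t^{-1/2}\rceil$. The vector with values $1,2,\dots,k,\dots,2,1$ on consecutive diamonds has Rayleigh quotient at most $t$. The tail contains $\lfloor\ell\sqrt t/4\rfloor$ such vectors with disjoint, nonadjacent supports. So $K$ has at least that many eigenvalues not exceeding $t$, and each contributes at least $1/4$ to $\mathrm{Tr}\,L^2$. The case $t>1$ follows by monotonicity.

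#### Network (a)

Attach a cap to the root. Attach to each leaf a tail of length $P$ and a cluster of size $n=(P/d)^{2/3}$.

If $t\le c_0/n$, then (E.1) and (E.4) give $e\ge Mdn/4-1$. Otherwise, (E.5) gives $e\ge M\big(P\sqrt{c_0/n}/16-1\big)-1$. Since $dn=P/\sqrt n=d^{1/3}P^{2/3}$ and $P\ge Cd$, both cases give $e\ge cMd^{1/3}P^{2/3}$. This proves (a).

#### Network (b)

Attach a cap to the root. Attach to each leaf a cluster of size $P$ and a cluster of size $n=a(P/d)^{1/3}\le P$, where the constant $a\ge1$ is chosen below.

At $t_1=(d/P)^{1/3}$, (E.1) and (E.4) give $e[t_1]\le C_1Md^{2/3}P^{1/3}$, with $C_1$ independent of $a$. For $t\le c_0/n$, they give
$$e[t]\ge\tfrac a4Md^{2/3}P^{1/3}-1.$$
With $a=4C_1+8$, no such $t$ is optimal. Every minimizer therefore has $t_*>c_0/n$, which proves (b).

#### Network (c)

Let $d=1$, $n=MP$, and $\ell=\varepsilon M\sqrt P$. The absolute constant $\varepsilon\in(0,1)$ is chosen last, and the constants $C$ below do not depend on it. We take $P\ge\varepsilon^{-2}$, so that $M\le\ell\le n$.

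Attach two caps to each leaf. Attach to the root, in series, a corridor of length $\ell$, a cluster of size $n$, and a tail of length $n$. We use three sets of regular agents:

- $\mathcal T$ consists of those in the tree and in the caps of its leaves;
- $\mathcal A$ is $\mathcal T$ together with the corridor, so $|\mathcal A|\le C\ell$;
- $\mathcal B$ consists of the cluster and the tail.

Set $t_1=M^{-4/5}n^{-6/5}$, so that
$$n\sqrt{t_1}=P^{2/5},\qquad Mnt_1=P^{-1/5}.$$
We bound how much $\|F\|_F^2$ can decrease after $t_1$. With $\Pi_M=I-\mathbf 1\mathbf 1^\top/M$,
$$\|F\|_F^2=\|F\Pi_M\|_F^2+\|g\|^2/M.$$

*First term.* The automorphisms of the tree extend to the network and act transitively on $\mathcal M$. They fix every regular agent outside $\mathcal T$, so the corresponding rows of $F\Pi_M$ vanish. On $\mathcal T$ we therefore have $F\Pi_M=(tI+K_{\mathcal T})^{-1}B_{\mathcal T}\Pi_M$, where $K_{\mathcal T}$ is the principal submatrix.

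A tree of maximum degree three has adjacency norm at most $2\sqrt2$, and the caps have fixed size. Thus $K_{\mathcal T}\succeq cI$. Since $|\mathcal T|\le CM$, (E.2) gives
$$\|F(t_1)\Pi_M\|_F^2-\|F(t)\Pi_M\|_F^2\le CM\bar t\le C\varepsilon^2n\sqrt{\bar t}.\tag{E.6}$$

*Influence through the corridor.* Let $j$ be the vertex of the cluster adjacent to the corridor. In this paragraph, $g$ is evaluated at $t_1$ and extended by one on $\mathcal M$. Put
$$\gamma=g_j,\qquad\varphi=t_1\sum_{i\in\mathcal B}g_i.$$
Summing $(t_1I+K)g=b$ over the far side of any bridge between the root and $j$ shows that $g$ drops by at least $3\varphi$ across that bridge. By (2), $g$ is nonincreasing along the successive endpoints of these bridges, because each endpoint separates the later ones from $\mathcal M$. There are at least $\ell$ bridges, so $\varphi\le1/(3\ell)$.

Multiplying the same equation by $g$ and summing over $\mathcal B$ gives
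$$\sum_{\text{edges }\{i,k\}\subset\mathcal B}(g_i-g_k)^2\le3\gamma\varphi.$$
The mean of $g$ on the cluster is at most $\varphi/(nt_1)$. Hence (E.3) gives
$$\gamma\le\frac\varphi{nt_1}+\sqrt{C\gamma\varphi}\le\frac\varphi{nt_1}+\frac\gamma2+C\varphi.$$
Since $nt_1\le1$, we conclude that $\gamma\le C/(\ell nt_1)$.

*Second term.* Let $\tilde g(t)=(tI+K_{\mathcal A})^{-1}b_{\mathcal A}$, extended by zero on $\mathcal B$. This is the contribution to (2) of the walks that reach $\mathcal M$ without visiting $j$. The Markov property gives
$$g(t)\ge\tilde g(t)\ge0,\qquad g(t_1)\le\tilde g(0)+\gamma\mathbf 1.$$
Every vertex of $\mathcal A$ is joined to $\mathcal M$ by at most $|\mathcal A|$ links, so (A.1) gives $K_{\mathcal A}\succeq c\ell^{-2}I$. By (E.2),
$$\|\tilde g(0)\|^2-\|\tilde g(t)\|^2\le C\ell\min\{1,\ell^2t\}\le C\ell^2\sqrt{\bar t}.$$
Therefore
$$\frac{\|g(t_1)\|^2-\|g(t)\|^2}M\le\frac CM\Big(\ell^2\sqrt{\bar t}+\gamma\ell+n\gamma^2\Big)\le C\Big(\varepsilon^2n\sqrt{\bar t}+P^{1/5}+\varepsilon^{-2}P^{2/5}\Big).\tag{E.7}$$

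*Comparison of the errors.* Lemma 1(a) gives $\mathrm{Tr}\,L(t_1)^2\le CP^{2/5}$. Together with (E.1) and (E.5)–(E.7), this yields, for all $t\in[t_1,\infty]$,
$$e[t]-e[t_1]\ge\Big(\tfrac1{16}-C\varepsilon^2\Big)n\sqrt{\bar t}-C\varepsilon^{-2}n\sqrt{t_1}.$$
Fix $\varepsilon$ so that $C\varepsilon^2\le1/32$. The right side is then positive whenever $\bar t>C_2t_1$, for an absolute constant $C_2\ge1$. For large $P$ we have $C_2t_1<1$. Every minimizer thus satisfies $\lambda^*\le t_*\le C_2t_1$, which proves (c). ∎

### F. Proof of Proposition 1

Attach to a single misbehaving agent a cap, a tail of length $P$, and a cluster of size $P^{7/10}$. Let $n'$ be the number of vertices of the cluster. We evaluate (E.1) at three increasing values of $t$.

*At $t=1/P$.* On the tail, $g$ minimizes $t\|f\|^2+\frac13\sum_{\text{edges}}(f_i-f_j)^2$ with the value one imposed at the misbehaving agent. A linear ramp over $\lceil t^{-1/2}\rceil$ diamonds has cost at most $C\sqrt t$. So the tail contributes at most $C/\sqrt t$ to $\|F\|_F^2=\|g\|^2$. With Lemma 1(a), we get $e\le n'+C\sqrt P$.

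*At $t=P^{-9/10}$.* By (E.2) and $\mu_1\ge cP^{-7/10}$, the cluster contributes at least $n'-C\sqrt P$ to $\|g\|^2$. With (E.5), we get $e\ge n'+P^{11/20}/16-C\sqrt P$.

*At $t=\hat t$*, which has order $P^{-2/3}$, Theorem 1 gives $e\le CP^{2/3}$.

For large $P$, the first and third values are smaller than the second. They are also smaller than $e(0)$ and $e(1)$, which are at least $R-1$. Hence there is an interior local minimizer on each side of $t=P^{-9/10}$. ∎

### G. Proof of Proposition 2

**Condition C1.** Take two misbehaving agents $m_1,m_2$, one regular relay, and $n$ regular followers. The relay gives weight one to $m_2$. Each follower gives weight $1/2$ to $m_1$ and $1/2$ to the relay. The nominal rows of $m_1$ and $m_2$ are uniform over the followers, so Assumption 1 holds.

Dropping the normalization of $\Sigma$, let $\Sigma=\mathrm{diag}(I_{n+1},\varepsilon I_2)$, $V=(3,-2)^\top(3,-2)$, and $Q=0$. The steady state of follower $i$ is
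$$\lambda\theta_i+\tfrac{s\lambda}2\theta_{\rm relay}+\tfrac s2y_{m_1}+\tfrac{s^2}2y_{m_2}.$$
Thus $e(\lambda)/n$ is a polynomial of degree at most four. As $n\to\infty$ and $\varepsilon\to0$, its coefficients tend to those of
$$\phi(\lambda)=\lambda^2+\tfrac14s^2\lambda^2+\tfrac14(1+\lambda-2\lambda^2)^2.$$
Since $(1+x)^2\ge1+2x$, we have $\phi(\lambda)\ge\phi(0)+\lambda/2$. The quotient $(e(\lambda)-e(0))/(n\lambda)$ converges uniformly on $(0,1]$ to $(\phi(\lambda)-\phi(0))/\lambda\ge1/2$. For large $n$ and small $\varepsilon$, the only minimizer is therefore $0$.

**Condition C2.** Take the cycle on agents $1,2,3,4$ with weights $1/2$ and $\mathcal M=\{4\}$. Let $Q=0$ and $\Sigma=I+\zeta\zeta^\top$, where $\zeta=(1,-2,1,13)^\top$. For every $V$,
$$e'(1)=2\,\mathbb E\langle X,K\theta_{\mathcal R}-By\rangle=2\Big(\tfrac83+10-13\Big)=-\tfrac23.$$
Here $8/3=\mathrm{Tr}(\Pi K)$ comes from the identity part of $\Sigma$, and $10-13$ comes from $\zeta\zeta^\top$.

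Write $e=e_0+V\|g\|^2$, where $e_0$ is the error for $V=0$, and note that $g=0$ at $\lambda=1$. There is $\rho>0$ such that $e_0(\lambda)>e_0(1)=e(1)$ on $[1-\rho,1)$. On $[0,1-\rho]$, the function $\|g\|^2$ has a positive minimum. Hence, for all large $V$, the only minimizer is $1$. Condition C2 also holds for all large $V$. ∎

## References

[1] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 4, 2013.

[2] W. Ben-Ameur, P. Bianchi, and J. Jakubowicz, "Robust consensus in distributed networks using total variation," arXiv:1309.7264.

[3] G. Amir, I. Arieli, G. Ashkenazi-Golan, and R. Peretz, "Granular DeGroot dynamics – a model for robust naive learning in social networks," arXiv:2102.11768.

[4] L. Ballotta, G. Como, J. S. Shamma, and L. Schenato, "Competition-based resilience in distributed quadratic optimization," *Proc. IEEE CDC*, 2022; arXiv:2203.14099.

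[5] L. Ballotta, G. Como, J. S. Shamma, and L. Schenato, "Can competition outperform collaboration? The role of misbehaving agents," *IEEE Trans. Autom. Control*, vol. 69, no. 4, pp. 2308–2323, 2024; arXiv:2207.01346.

[6] N. E. Friedkin and E. C. Johnsen, "Social influence and opinions," *J. Math. Sociol.*, vol. 15, 1990.

[7] L. Ballotta, Á. Vékássy, S. Gil, and M. Yemini, "Friedkin-Johnsen model with diminishing competition," arXiv:2409.12601.

[8] L. Ballotta and M. Yemini, "The role of confidence for trust-based resilient consensus," arXiv:2404.07838.

[9] S. Abedini, S. Mavali, L. Schönherr, M. Pawelczyk, and R. Burkholz, "Don't trust stubborn neighbors: A security framework for agentic networks," arXiv:2603.15809.

[10] Y. Tian, A. Sheng, A. Fontan, L. Wang, and K. H. Johansson, "Susceptibility optimization for wisdom of crowds: A social power reformulation and realization framework," arXiv:2611.03240.

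[11] P.-Y. Chen and S. Liu, "Bias-variance tradeoff of graph Laplacian regularizer," arXiv:1706.00544.

[12] J. Ghaderi and R. Srikant, "Opinion dynamics in social networks with stubborn agents: Equilibrium and convergence rate," *Automatica*, vol. 50, no. 12, 2014.

[13] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, unfinished monograph, 2002.

[14] L. Boczkowski, Y. Peres, and P. Sousi, "Sensitivity of mixing times in Eulerian digraphs," arXiv:1603.05639.

[15] A. Y. Ng, A. X. Zheng, and M. I. Jordan, "Link analysis, eigenvectors and stability," *Proc. IJCAI*, 2001.

[16] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2011.

[17] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Mem. Amer. Math. Soc.*, vol. 195, no. 910, 2008.
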